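# The Cost of a Correct Seed: Nearly Tight Measurement Bounds for Uniform Greedy Recovery of Group Sparse Signatures

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Locally adapting matching pursuit (LAMP) recovers a radar return by picking the column most correlated with the residue and growing a group around this seed. Its known guarantee requires order $K^2$ measurements for $K$ non-zero entries, however few the groups. This manuscript determines, up to logarithmic factors, how far any real sensing matrix can lower that number under the same guarantee: noiseless data, arbitrary amplitudes, and no wrong index ever selected. For $g$ groups on a sufficiently large grid, the answer is $gK$ in one dimension, $gK+p^2$ in two and $gK+K^{1/2}p^{3/2}$ in three, where $p$ bounds the total perimeter and lies in its natural range. A single planar group of unrestricted shape therefore already costs nearly $K^2$. The lower bounds assume nothing about normalization or conditioning, and binary matrices attain the upper bounds. For a fixed number of long intervals, it is further shown that $K\log N$ measurements are not necessary, while $O(K+\log N)$ do not always suffice if the columns have unit norm and the seed must win by a margin of $3/5$.**

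## I. INTRODUCTION

ULTRA-WIDE BAND radar locates buried or hidden objects from the echoes of short pulses. One antenna position yields a time trace, called an A-scan. A line of positions yields an image, called a B-scan, and parallel lines yield a volume. The echoes of extended targets fill a few connected groups of samples whose positions and sizes are unknown. Compressive sensing seeks to recover such data from few linear measurements.

Dutta and De [1] proposed LAMP for this task. It selects a seed as Orthogonal Matching Pursuit (OMP) does, and then absorbs neighbouring indices while each lowers the residue by more than a threshold. They show that only correct indices are selected when the restricted isometry constant satisfies $\delta_{K+1}<1/(3\sqrt K)$. This hypothesis makes no use of the groups. Since other decoders need only $O(K+g\log(N/g))$ measurements for $g$ groups among $N$ samples [9,10], one might hope that a better matrix or a better analysis would bring LAMP to the same level.

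In this manuscript we find how much improvement is possible. Table I gives the least number of measurements, over all real matrices and up to logarithmic factors. The conditions on the grid and the perimeter are stated in Theorems 1 and 3.

**Table I. Measurements needed for correct selections on every signal**

| Support of at most $K$ samples | Measurements |
|---|---|
| A-scan, $g$ intervals | $gK$ |
| B-scan, $g$ groups, perimeter $p$ | $gK+p^2$ |
| Volume, $g$ groups, surface area $p$ | $gK+K^{1/2}p^{3/2}$ |
| B-scan or volume, one group of any shape | $K^2$ |

The lower bounds concern the first seed alone, so no choice of threshold or growth rule avoids them. They are worst-case statements. They do not cover a fixed pulse shape, or algorithms that are allowed wrong selections.

Section II formulates the problem and Section III reviews earlier guarantees. Section IV treats a single A-scan, develops the lower bound technique and examines the logarithmic factor. Section V extends the results to B-scans, volumes and general families of shapes. Open questions are collected in Section VI.

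## II. PROBLEM PRELIMINARIES

The measurement model is
$$y=Ax,\tag{1}$$
where

(i) $x\in\mathbb R^N$ lists all samples of the scan, and its support belongs to a known family $\mathcal S$;

(ii) $A=[a_1\cdots a_N]$ is a real $M\times N$ matrix;

(iii) $y\in\mathbb R^M$ holds the measurements.

We write $A_S$ for the columns indexed by $S$, $A_S^\dagger$ for its pseudo-inverse and $P_S$ for the projection onto its span. A *binary* matrix is a 0/1 matrix whose columns have been rescaled to unit norm.

LAMP keeps an index set $T$ and the residue $r=y-P_Ty$. A seed is an index maximizing $|\langle a_j,r\rangle|$. A neighbouring index is absorbed if including it lowers $\|r\|_2^2$ by more than a threshold $\varepsilon$. Indices are never removed.

We call $A$ *safe for $\mathcal S$ with margin* $\gamma\in[0,1)$ if, for every non-empty $S\in\mathcal S$, the columns of $A_S$ are independent and every $x$ supported within $S$ satisfies
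$$\max_{j\notin S}|\langle a_j,Ax\rangle|\le(1-\gamma)\max_{i\in S}|\langle a_i,Ax\rangle|.\tag{2}$$
The word *safe* alone means $\gamma=0$.

Suppose that LAMP recovers every signal with support in $\mathcal S$ without selecting a wrong index. Then each $A_S$ is injective, and correctness of the first seed gives (2) with $\gamma=0$ whenever the support is exactly $S$. Such signals are dense among those supported within $S$, so $A$ is safe. Every lower bound for safe matrices thus applies to LAMP, however ties are broken.

We fix a constant $\nu\in(0,1/4]$ for the constructions. The letters $c,C$ denote positive constants depending at most on $\nu$. We assume $K,N\ge2$ and put
$$\lambda=1+\ln\min(K,1/\gamma),$$
with $1/0=\infty$. Thus $\lambda=O(\log K)$ always, and $\lambda=O(1)$ for a fixed positive margin.

## III. EXISTING RECOVERY GUARANTEES

### A. Restricted Isometry

The analysis in [1] builds on that of Davenport and Wakin [3] for OMP. Mo [4] later proved the sharp OMP condition $\delta_{K+1}<1/\sqrt{K+1}$. Either hypothesis forces $M\ge cK^2$ when $N$ is large enough [5, Ch. 6], so improving the constant does not change the order of $M$. Rauhut [6] proved that uniform greedy recovery fails for random Fourier matrices with too few rows. That result concerns one ensemble and unstructured supports.

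### B. Coherence

Tropp [2] characterized correct greedy selection on a support by his exact recovery condition, of which (2) is a quantitative form. He also introduced cumulative coherence as a sufficient condition. We use its natural restriction to $\mathcal S$:
$$\|a_j\|_2=1,\qquad \sum_{i\in S\setminus\{j\}}|\langle a_i,a_j\rangle|\le\nu\qquad\text{for all }j\text{ and all }S\in\mathcal S.\tag{3}$$
Sufficient conditions for dictionaries with a prescribed block structure appear in [7,8].

### C. Results for Structured Supports

Model-based algorithms recover $g$ intervals [9], or $g$ connected groups in a grid [10], from $O(K+g\log(N/g))$ random measurements. They do not require each selected index to be correct.

In group testing, $O(K\log|\mathcal S|)$ non-adaptive tests suffice for any family $\mathcal S$ of sets of size at most $K$ [12,13]. The non-adaptive lower bound in [12] that nearly matches this comes from an unstructured family. We know of no earlier lower bound for greedy selection that holds for every matrix and reflects the geometry of the groups.

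## IV. MEASUREMENT BOUNDS FOR A SINGLE A-SCAN

Let $\mathcal I(K,g)$ consist of the sets of at most $K$ indices that form at most $g$ intervals.

**Theorem 1:** *Let $1\le g\le K$ and $N\ge gK$.*

*(i) There is a binary matrix with $M\le CgK\log N$ that satisfies (3) for $\mathcal I(K,g)$. With the threshold of Lemma 2, LAMP recovers every signal with support in this family.*

*(ii) Every matrix that is safe for $\mathcal I(K,g)$ with margin $\gamma\ge0$ has $M\ge c\,gK/\lambda^2$.*

### A. Construction

The construction combines interleaving, familiar from burst error correction, with the code-based matrices of Kautz and Singleton [11]. The *load* of a set $\mathcal C$ of indices is $\max(1,\max_{S\in\mathcal S}|S\cap\mathcal C|)$. Define
$$\chi(\mathcal S)=\min\sum_{\mathcal C}\operatorname{load}(\mathcal C)^2,\tag{4}$$
where the minimum runs over all partitions of the indices into classes $\mathcal C$.

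**Lemma 1:** *For every family $\mathcal S$, some binary matrix with $M\le C\chi(\mathcal S)\log N$ satisfies (3).*

*Proof:* Give each class its own rows. For a class of load $k$, put $q=\lceil2ek/\nu\rceil$ and $b=\lceil(2k/\nu)\log_2N\rceil$. Assign to each index a random word of length $b$ over $q$ symbols. Two words agree in more than $\nu b/k$ places with probability at most $(ek/(\nu q))^{\nu b/k}\le N^{-2}$, so some assignment has no such pair.

Replace each symbol by its indicator vector in $\mathbb R^q$ and normalize. Inner products are then at most $\nu/k$ within the class and zero between classes, which gives (3). The class uses $qb\le Ck^2\log N$ rows. ∎

For $\mathcal I(K,g)$, take the residue classes modulo $\lceil K/g\rceil$. Each has load at most $2g$, so $\chi\le8gK$.

### B. Recovery Guarantee

**Lemma 2:** *Under (3), $A$ is safe with margin $2/3$. Let LAMP test one neighbour at a time with $\varepsilon=(2\nu\sigma)^2$, where $\sigma$ is the absolute correlation of the current seed. Then it recovers every signal with support in $\mathcal S$ without a wrong selection. It absorbs every tested index with $|x_j|\ge4\nu\zeta$, where $\zeta$ is the largest unrecovered magnitude at the time the seed was chosen.*

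*Proof:* Every Gram matrix on a subset of $S\in\mathcal S$ has eigenvalues at least $1-\nu$. For $x$ supported within $S$, correlations outside $S$ are at most $\nu\|x\|_\infty$, and some correlation inside is at least $(1-\nu)\|x\|_\infty$. This gives the margin.

Assume inductively that $T\subseteq\operatorname{supp}(x)$, and let $z$ be the part of $x$ outside $T$. Then $r=A(z-u)$, where $u=A_T^\dagger Az$ is supported on $T$ and $\|u\|_\infty\le\frac{\nu}{1-\nu}\|z\|_\infty\le\|z\|_\infty$. By (3),
$$|\langle a_j,r\rangle-z_j|\le\nu\|z\|_\infty\qquad(j\notin T).\tag{5}$$

**Case 1: The index is a seed.** By (5) it lies in $\operatorname{supp}(z)$, and $\frac34\zeta\le\sigma\le\frac54\zeta$.

**Case 2: The index is tested as a neighbour.** The decrease in $\|r\|_2^2$ is $\langle a_j,r\rangle^2/(1-\|P_Ta_j\|_2^2)$, and $\|P_Ta_j\|_2^2\le\nu^2/(1-\nu)\le1/12$. Also $\|z\|_\infty\le\zeta$. If $x_j=0$, the decrease is at most $\frac{12}{11}\nu^2\zeta^2<\varepsilon$. If $|x_j|\ge4\nu\zeta$, it is at least $9\nu^2\zeta^2>\varepsilon$.

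Every selection therefore adds a new correct index, until $T=\operatorname{supp}(x)$ and $r=0$. ∎

This proves Theorem 1(i).

### C. A Lower Bound for Every Sensing Matrix

A safe matrix need not be incoherent. For example, unit vectors whose mutual inner products all equal $0.99$ are safe for every family. We therefore work with inverse Gram matrices, and extract from them a matrix of rank at most $M$ that does obey a bound like (3).

For a set $U$ with independent columns, let $\Theta^U=(A_U^TA_U)^{-1}$. For $j\in U$ define the *slack*
$$\kappa_j(U)=\Theta^U_{jj}-\sum_{i\in U\setminus\{j\}}|\Theta^U_{ji}|.$$
Let $h^{j,U}\in\mathbb R^N$ be the row of $A_U^\dagger A$ indexed by $j$. It lies in the row space of $A$, equals $1$ at $j$ and vanishes on the rest of $U$. Block inversion gives, for distinct $i,z$ in a set $W$ with independent columns,
$$\Theta^W_{zi}=-\Theta^W_{zz}\,h_z^{i,W\setminus\{z\}},\qquad \Theta^W_{zz}\ge\|a_z\|_2^{-2}.\tag{6}$$
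Call $W$ *interior* if $W$ and all its one-point deletions belong to $\mathcal S$.

**Lemma 3:** *Let $A$ be safe with margin $\gamma$. Then $\|A_S^\dagger a_j\|_1\le1-\gamma$ for $S\in\mathcal S$ and $j\notin S$. If $W$ is interior, then $\kappa_j(W)\ge\gamma\|a_j\|_2^{-2}$ for all $j\in W$.*

*Proof:* As in [2], choose $x$ supported within $S$ so that $A_S^TAx$ is a sign vector of $A_S^\dagger a_j$. Then $\langle a_j,Ax\rangle=\|A_S^\dagger a_j\|_1$, and (2) gives the first claim. The second follows from (6) with $S=W\setminus\{j\}$. ∎

It is known that Schur complements do not decrease slack [15]. The next lemma, a discrete Kato-type inequality, bounds the increase from below.

**Lemma 4:** *Let $W$ have independent columns and non-negative slacks. Let $j\in U\subseteq W$ and $h=h^{j,U}$. Then*
$$\sum_{i\in W}\kappa_i(W)|h_i|\le\kappa_j(U),\tag{7}$$
*and in particular $\kappa_j(U)\ge\kappa_j(W)$. Moreover, for every $z\in W\setminus U$,*
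$$\sum_{i\in W\setminus\{z\}}|h_i|\,\bigl|h_z^{i,W\setminus\{z\}}\bigr|\le|h_z|+\|a_z\|_2^2\,\kappa_j(U).\tag{8}$$

*Proof:* Write $\Theta=\Theta^W$, and let $v$ be column $j$ of $\Theta^U$, extended by zeros. Since $h=A^TAv$, we have $\Theta h_W=v_W$.

Choose signs $\eta\in\{\pm1\}^W$ such that $\eta_ih_i=|h_i|$ on $W$ and $\eta_iv_i=-|v_i|$ on $U\setminus\{j\}$. These requirements are compatible, because $h$ vanishes on $U\setminus\{j\}$. Then
$$\kappa_j(U)=\eta^Tv_W=\eta^T\Theta h_W=\sum_{i\in W}\kappa_i(W)|h_i|+\sum_{l\in W}\Delta_l,$$
where
$$\Delta_l=\sum_{i\in W\setminus\{l\}}\bigl(|\Theta_{li}h_i|+\eta_l\Theta_{li}h_i\bigr)\ge0.$$
This proves (7), and also shows $\Delta_z\le\kappa_j(U)$. For $z\notin U$ we have $(\Theta h_W)_z=0$, whence
$$\Delta_z=\sum_{i\in W\setminus\{z\}}|\Theta_{zi}h_i|-\Theta_{zz}|h_z|.$$
Dividing by $\Theta_{zz}$ and using (6) gives (8). ∎

The following lemma is the main tool. We write $w(T)=\sum_{i\in T}w_i$.

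**Lemma 5:** *Let $A$ be safe with margin $\gamma\ge0$. Let $V$ be a set of $m$ indices, and let $\mathcal T$ be a family of "test" subsets of $V$ that includes the singletons. Let $R\ge1+\ln(2\min(m,1/\gamma))$ be an integer. Suppose that every union of $R$ test sets and one further point of $V$ is contained in an interior set. Then there are weights $w_i\ge0$ on $V$ with*
$$w(T)\le1\quad\text{for all }T\in\mathcal T,\qquad \|w\|_2^2\ge\frac{m}{450M}.\tag{9}$$

*Proof:* By Lemmas 3 and 4, every subset $U$ of such a union has $\kappa_j(U)\ge\gamma\|a_j\|_2^{-2}$ for $j\in U$. Define the potential
$$\Phi(j,U)=m\,\kappa_j(U)+\sum_{z\in V}\frac{|h^{j,U}_z|}{\|a_z\|_2^2}.$$

We first bound its range. The inequality $\kappa_j(\{j,z\})\ge0$ says that $|\langle a_j,a_z\rangle|\le\|a_z\|_2^2$. Also $h_z^{j,\{j\}}=\langle a_j,a_z\rangle/\|a_j\|_2^2$ and $\kappa_j(\{j\})=\|a_j\|_2^{-2}$. These facts give the first bound below, and keeping only the term $z=j$ of the sum gives the second:
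$$\Phi(j,\{j\})\le\frac{2m}{\|a_j\|_2^2},\qquad \Phi(j,U)\ge\frac{\gamma m+1}{\|a_j\|_2^2}.\tag{10}$$

Next let $j\in U\subseteq U'$, where $U'$ is a union of at most $R$ test sets, and put $h=h^{j,U}$. We claim that
$$\sum_{i\in U'}|h_i|\,\Phi(i,U')\le2\,\Phi(j,U).\tag{11}$$
By (7), the slack terms on the left total at most $m\kappa_j(U)$. For $z\in U'$, the sum $\sum_{i\in U'}|h_i||h_z^{i,U'}|$ equals $|h_z|$. For $z\in V\setminus U'$, it is at most $|h_z|+\|a_z\|_2^2\kappa_j(U)$, by (8) with $W=U'\cup\{z\}$. The left side of (11) is therefore at most $2m\kappa_j(U)+\sum_{z\in V}|h_z|/\|a_z\|_2^2$, as claimed.

Let $\phi_j(s)$ be the minimum of $\Phi(j,U)$ over unions $U\ni j$ of at most $s$ test sets. It is non-increasing in $s$, and (10) gives
$$\phi_j(1)/\phi_j(R)\le2\min(m,1/\gamma)\le e^{R-1}.$$
Hence, for some $1\le s<R$, the mean over $j\in V$ of $\ln(\phi_j(s)/\phi_j(s+1))$ is at most $1$. By Markov's inequality there is a set $J\subseteq V$ with $|J|\ge m/2$ on which $\phi_j(s)\le e^2\phi_j(s+1)$.

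Let $U_j$ attain $\phi_j(s)$, and define
$$H_{ji}=h_i^{j,U_j}\,\frac{\phi_i(s+1)}{\phi_j(s+1)}\qquad(j,i\in J).$$
This matrix has unit diagonal and rank at most $M$. For a test set $T$, inequality (11) with $U'=U_j\cup T$ yields
$$\sum_{i\in T\cap J}|H_{ji}|\le2e^2<15.$$
The standard inequality $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\|H\|_F^2$ (see [14] for this use of it) shows that some row has squared norm at least $|J|/M$. Take $w$ to be the absolute values of that row divided by $15$, extended by zeros. ∎

In Theorems 1 and 3 we always have $m\le(6K)^3$, so $R=\lceil9\lambda\rceil$ is admissible.

*Proof of Theorem 1(ii):* If $g<4R$, it suffices to note that $M\ge K$, since an interval of $K$ columns is independent.

Otherwise put $g'=\lfloor g/(4R)\rfloor$ and $L=\lfloor K/(4R)\rfloor$. Let $V$ consist of $g'$ disjoint intervals of length $L$, called tiles. The test sets are the tiles and all sets of at most $g'$ points of $V$. A union of $R$ test sets and a point has at most $K/4+1$ indices. It forms at most $g/4+2$ intervals even after a deletion, so it is interior.

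Take $w$ from Lemma 5. Its $g'$ largest entries sum to at most $1$, so every other entry is at most $1/g'$. The tiles give $w(V)\le g'$. Hence $\|w\|_2^2\le2$, and (9) gives $M\ge g'L/900\ge cgK/\lambda^2$. ∎

### D. A Note on the Logarithmic Factor

The simulations in [1] use a single echo. For fixed $g$ and fixed margin, Theorem 1 leaves the range between $K$ and $K\log N$ open, and we now narrow it. We use the margin $3/5$. The hypothesis of [1] supplies this margin for $K\ge4$, because it implies $\|A_S^\dagger a_j\|_1\le\sqrt K\delta_{K+1}/(1-\delta_{K+1})\le2/5$.

**Theorem 2:** *Fix $g$. Let $K$ be sufficiently large in terms of $g$ and $\nu$, and let $2K\le N\le e^K$. Consider matrices with unit columns that are safe for $\mathcal I(K,g)$ with margin $3/5$.*

*(i) Each of them has $M\ge cK\sqrt{\log N/\log K}$.*

*(ii) Each of them with non-negative entries has $M\ge cK\log N/\log K$.*

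*(iii) One of them is binary, satisfies (3), and has*
$$M\le C_gK\Bigl(1+\frac{\log(N/K)\,\log\log K}{\log K}\Bigr),$$
*where $C_g$ depends only on $g$ and $\nu$.*

For the on/off receivers discussed in [1], the cost is thus $K\log N/\log K$ to within a factor $O(\log\log K)$. Part (i) rules out $O(K+\log N)$ even for signed matrices, for instance when $\log N=\sqrt K$.

*Proof of (i) and (ii):* Let $\beta$ be the maximum of $\|A_I^Ta_j\|_1$ over intervals $I$ of length at most $K$ and indices $j\notin I$. Each column of $A_I^TA_I$ has $\ell_1$ norm at most $1+2\beta$. Since $A_I^Ta_j=(A_I^TA_I)A_I^\dagger a_j$, Lemma 3 gives $\beta\le\frac25(1+2\beta)$, so $\beta\le2$.

Keep $n=\lfloor N/K\rfloor$ disjoint blocks of $K$ consecutive columns. For every block $B$ and every $j$,
$$\|A_B^Ta_j\|_1\le5,\qquad A_BA_B^T\preceq5I.\tag{12}$$
Lemma 3 for singletons gives $|\langle a_i,a_j\rangle|\le2/5$, so distinct columns are at distance at least $1$.

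We use three facts about a standard Gaussian vector $\xi\in\mathbb R^D$ [17].

- If $m$ vectors $v_j$ are pairwise at least $1/2$ apart, then $\mathbb E\max_j\langle\xi,v_j\rangle\ge c\sqrt{\ln m}$ (Sudakov).
- This expectation cannot decrease when no pairwise distance decreases (Sudakov–Fernique).
- $\mathbb E\|\xi\|_\infty\le\sqrt{2\ln2D}$.

For (i), put $t=\lceil224M/K\rceil\le225M/K$. Draw blocks $B_0,\dots,B_t$ independently and uniformly, and let $\Sigma=\sum_{s=1}^tA_{B_s}A_{B_s}^T$. By exchangeability,
$$\mathbb E\operatorname{tr}\bigl[A_{B_0}^T(\Sigma+A_{B_0}A_{B_0}^T+I)^{-1}A_{B_0}\bigr]\le\frac M{t+1}.$$
By (12) we can therefore fix $B_1,\dots,B_t$ so that the mean of $a_j^T(\Sigma+6I)^{-1}a_j$ over the kept columns is at most $M/(Kt)\le1/224$.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $1$. Then $\Pi\preceq\Sigma$ and $I-\Pi\preceq7(\Sigma+6I)^{-1}$. The mean of $\|(I-\Pi)a_j\|_2^2$ is thus at most $1/32$. Consequently at least $N/4$ columns have $\|(I-\Pi)a_j\|_2\le1/4$, and their projections are pairwise at least $1/2$ apart. With independent standard Gaussian vectors $\xi_s\in\mathbb R^K$,
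$$c\sqrt{\ln(N/4)}\le\mathbb E\max_j\langle\xi,\Sigma^{1/2}a_j\rangle=\mathbb E\max_j\sum_{s=1}^t\langle\xi_s,A_{B_s}^Ta_j\rangle\le5t\sqrt{2\ln2K}.$$
This proves (i).

For (ii), summing (12) over the kept columns gives $\|\sum_ja_j\|_2^2\le5n^2K$. By non-negativity, $\sum_j\|a_j\|_1\le n\sqrt{5MK}$. At least $N/4$ columns therefore have $\|a_j\|_1\le2\sqrt{5M/K}$, and Sudakov's bound gives $\ln N\le C(M/K)\ln2M$. This proves (ii) if $M\le K^2$. Otherwise $M>K^2\ge K\ln N$. ∎

*Proof of (iii):* We adapt the induced matchings of Fischer *et al.* [16], known as Ruzsa–Szemerédi graphs, replacing their edges by longer segments.

Put $s=\lceil4g/\nu\rceil$. Let $m$ be the largest multiple of $8$ with $(sm)^m\le K$, and put $q=sm$. Then $m\ge c\log K/\log\log K$ for large $K$. Greedy selection yields $Q\ge2^{m/6}$ words $u\in\{0,1\}^m$ of weight $m/2$ at pairwise Hamming distance at least $m/4$. For each word define
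$$f_u(v)=\sum_{i:\,u_i=0}v_i \bmod q,\qquad Z_u=\{v\in\mathbb Z_q^m:0\le f_u(v)<m/8\}.$$
The set $Z_u$ has $q^m/(8s)$ points and is invariant under $v\mapsto v+u$. The orbits have length $q$, so $Z_u$ splits into $q^m/(8s^2)$ segments $\{v,v+u,\dots,v+(s-1)u\}$.

If $u'\ne u$, each step along such a segment adds to $f_{u'}$ a fixed integer between $m/8$ and $m/2$. Two points of the segment thus have values differing by at least $m/8$ and by less than $q/2$. The segment therefore meets $Z_{u'}$ at most once.

Take $\lceil8s^2K/q^m\rceil$ disjoint copies of this structure. We obtain a *layer* of at most $(8s^2+1)K$ points in which each word can be given $K$ disjoint segments. A segment of one word meets the union of the segments of any other word at most once.

Now split the indices into $n=\lceil N/K\rceil$ consecutive blocks of length $K$, the last possibly shorter. Label each block by a string of $b=\lceil4s\ln n/\ln Q\rceil$ words, so that any two labels agree in at most $b/s$ places. Such labels exist: once $Q\ge4^s$, a random pair fails with probability at most $2^bQ^{-b/s}\le Q^{-b/(2s)}\le n^{-2}$.

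The rows of $A$ are the points of $b$ layers. In each layer, the $i$-th column of a block is the indicator of the $i$-th segment of the word named there by the label. Each column has $bs$ ones, and columns in one block are disjoint. A column shares at most $(b/s)s+b=2b$ ones with all the columns of another block together. After normalization, its inner products with that block sum to at most $2/s$.

A support meets at most $2g$ blocks, so (3) holds, and Lemma 2 supplies the margin. Finally, $M\le(8s^2+1)Kb$. ∎

Some margin is necessary in (i). For $g=1$, take $a_j=e_{j\bmod K}\otimes v_{\lfloor j/K\rfloor}$ with pairwise non-parallel unit vectors $v_i\in\mathbb R^2$. The columns of any interval of length at most $K$ are orthonormal, and any other column correlates with at most one of them. This matrix has $2K$ rows and is safe for every $N$, but its margin vanishes as $N/K$ grows.

## V. EXTENSION TO B-SCANS AND VOLUMES

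Let the samples form the grid $\{1,\dots,n\}^d$, with $d\in\{2,3\}$ and $N=n^d$. Groups are connected components under nearest-neighbour adjacency. The *perimeter* of a set is the number of edges of $\mathbb Z^d$ with exactly one end in it. Let $\mathcal S_d(K,g,p)$ consist of the sets with at most $K$ points, at most $g$ groups and perimeter at most $p$.

**Theorem 3:** *Assume $2d\max(g,K^{1-1/d})\le p\le2dK$, $n\ge p$ and $N\ge gK$. Put*
$$k=g+(p^d/K)^{1/(d-1)}.$$

*(i) Some binary matrix with $M\le CkK\log N$ satisfies (3) for $\mathcal S_d(K,g,p)$, so that Lemma 2 applies.*

*(ii) Every matrix that is safe for $\mathcal S_d(K,g,p)$ with margin $\gamma\ge0$ has $M\ge c\,kK/\lambda^{d+1}$.*

Here $kK=gK+p^2$ for $d=2$, and $kK=gK+K^{1/2}p^{3/2}$ for $d=3$. The lower limit on $p$ admits a cube of volume at most $K$, or $g$ isolated points. At the upper limit the shapes are unrestricted.

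Part (i) uses a matrix acting on the concatenated scan, with growth by one sample at a time. Part (ii) also covers the multiple measurement vector model of [1], in which all antenna positions share one matrix, with $M$ counting all measurements.

### A. Construction

Put $b=\lceil(K/k)^{1/d}\rceil$. Since $k\le CK$, we have $b^d\le CK/k$. Partition the grid by coordinates modulo $b$, and tile $\mathbb Z^d$ by cubes of side $b$. A class has one point in each cube, so it suffices to count the cubes that meet a support $S$.

For such a cube $Q$, let $Q^*$ be the concentric cube of side $3b$. Each point or edge lies in at most $3^d$ enlarged cubes. Hence at most $2K/b^d$ enlarged cubes are at least half filled by $S$, and at most $3^dg$ contain a whole group.

In every remaining case a path in $S$ runs from $Q$ out of $Q^*$, so $S$ meets at least $b$ parallel slices of $Q^*$. If none of these slices lies within $S$, each contains a boundary edge. If one does, then all $(3b)^{d-1}$ lines of $Q^*$ perpendicular to it meet $S$, and at least half of them do not lie within $S$. Either way $Q^*$ contains at least $b$ boundary edges, so there are at most $3^dp/b$ such cubes.

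The load is therefore at most $C(K/b^d+g+p/b)\le Ck$, where the last step uses $p^d\le Kk^{d-1}$. Thus $\chi\le Cb^dk^2\le CkK$, and Lemma 1 proves (i). ∎

### B. Lower Bound

Put $R=\lceil9\lambda\rceil$, $D=C_0R$ and $L=\lceil K^{1/d}/D\rceil$, where $C_0$ is a large absolute constant chosen last. When $p\ge D$, a box with sides at most $L$ has at most $8K/D$ points and perimeter at most $6p/D$. This is seen by treating $L=1$ and $L\ge2$ separately. We now bound the two terms of $kK$ in turn.

**Case 1: The term $gK$.**

If $g<D$, a cube of side $\lfloor K^{1/d}\rfloor$ gives $M\ge K/8$, which suffices.

Otherwise let $V$ consist of $g'=\lfloor g/D\rfloor$ disjoint cubes of side $L$, which fit because $N\ge gK$. The test sets are these cubes and all sets of at most $g'$ points of $V$. Each has at most $g'$ groups, $O(K/D)$ points and perimeter $O(p/D)$. Adding or deleting a point raises the number of groups and the perimeter by at most $2d$. For large $C_0$, the unions in Lemma 5 are therefore interior.

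As in Theorem 1, $\|w\|_2^2\le2$. Hence $M\ge g'L^d/900\ge cgK/\lambda^{d+1}$.

**Case 2: The perimeter term $(k-g)K$.**

This term is at most $p^d$, so $M\ge1$ suffices if $p<D$. Otherwise put $t=\lfloor p/D\rfloor$ and $V=\{1,\dots,t\}^d$. Since $L\le2t$, we can cut $V$ into at most $Z=(3t/L)^d$ boxes with sides at most $L$. The test sets are these boxes and all connected subsets of $V$ with at most $C_1t$ points. Here $C_1\ge2$ is an absolute constant, specified below independently of $C_0$.

Given $R$ test sets and a point, join them by $R$ paths in $V$ of at most $dt$ points each. The resulting connected set $E$ has $O(K/C_0)$ points and perimeter $O(p/C_0)$. Put $W=E+\{0,1\}^d$, which multiplies both bounds by at most $2^d$.

Each unit cube stays connected when one vertex is deleted, and the unit cubes at adjacent points of $E$ share at least two vertices. Hence $W$ stays connected after any deletion, and it is interior for large $C_0$. Let $w$ be given by Lemma 5.

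For $d=2$ we use the well-known weighted form of the Erdős–Szekeres argument. Order $V$ coordinatewise. Every chain and every antichain lies on a lattice path of fewer than $2t$ points, and so has weight at most $1$. Let $\tau_i$ be the largest weight of a chain ending at $i$. For each $\theta$, the set $E_\theta=\{i:\tau_i-w_i<\theta\le\tau_i\}$ is an antichain. Therefore
$$\|w\|_2^2=\int_0^1w(E_\theta)\,d\theta\le1,$$
and (9) gives $M\ge t^2/450\ge cp^2/\lambda^2$.

For $d=3$ we use a path bound going back to Few [18]: any $u$ points of a box with sides at most $B$ lie in a connected subset of the box with $O(Bu^{2/3})$ points. To see this, cut the box into $O(u)$ sub-boxes of side $O(B/u^{1/3})$, run a path through them in snake order, and link each point to the path inside its sub-box.

Now take any $i$ points of $V$. Cut $V$ into at most $8i^{2/3}$ boxes with sides at most $2t/i^{2/9}$. One box holds at least $u=\lceil i^{1/3}/8\rceil\le i^{1/3}$ of the points. By the path bound, $u$ of them lie in a connected set of at most $C_1t$ points, and this fixes $C_1$.

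Applied to the $i$ heaviest points, this shows that the $i$-th largest weight is at most $8i^{-1/3}$. The test boxes give $w(V)\le Z$. With $I=\lceil Z^{3/2}\rceil$,
$$\|w\|_2^2\le\sum_{i\le I}64\,i^{-2/3}+8I^{-1/3}Z\le C\sqrt Z.$$
By (9), $M\ge ct^3/\sqrt Z\ge c(tL)^{3/2}\ge cK^{1/2}p^{3/2}/\lambda^3$. This completes the proof. ∎

### C. A Note on General Families of Shapes

The agreement between the upper and lower bounds is not special to grids. Once logarithmically many groups are allowed, interleaving is nearly optimal for every class of shapes.

**Theorem 4:** *Let $\mathcal G$ be a family of subsets of $\{1,\dots,N\}$ that contains the singletons and is closed under taking subsets. Let $\mathcal G_g$ consist of the unions of $g$ members, where $g\ge3+\ln2N$. The least number $M^*$ of rows of a matrix safe for $\mathcal G_g$ satisfies*
$$\frac{c\,\chi(\mathcal G_g)}{\log^4N}\le M^*\le C\,\chi(\mathcal G_g)\log N.$$

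*Proof:* The upper bound follows from Lemmas 1 and 2. For the lower bound, put $R=1+\lceil\ln2N\rceil$ and $g'=\lfloor g/(R+1)\rfloor\ge1$. For any non-empty $V$, Lemma 5 applies with the members of $\mathcal G_{g'}$ inside $V$ as test sets. Every member of $\mathcal G_g$ is a union of $2(R+1)$ members of $\mathcal G_{g'}$. After rescaling, we obtain $w$ supported in $V$ with
$$w(S)\le1\quad(S\in\mathcal G_g),\qquad\|w\|_2^2\ge\frac{c|V|}{M^*\log^2N}.$$

Entries below $\|w\|_2/(2\sqrt N)$ carry at most a quarter of $\|w\|_2^2$, and the others fall into $O(\log N)$ dyadic ranges. Some class $\mathcal C=\{i:\theta\le w_i<2\theta\}$ therefore has $\theta^2|\mathcal C|\ge c\|w\|_2^2/\log N$. Its load is at most $1/\theta$, so
$$\operatorname{load}(\mathcal C)^2\le CM^*\log^3N\cdot\frac{|\mathcal C|}{|V|}.$$
Start with $V=\{1,\dots,N\}$, remove $\mathcal C$, and repeat. The ratios $|\mathcal C|/|V|$ sum to at most $1+\ln N$, and the resulting partition gives the bound. ∎

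## VI. DISCUSSION AND FUTURE WORK

Clustering lowers the measurement cost of the LAMP guarantee on an A-scan from $K^2$ to $gK$, and up to logarithmic factors no matrix lowers it further. In images and volumes the boundary of the groups adds a second cost. For one connected target of unrestricted shape, this cost removes the whole polynomial gain, although model-based decoders need only $O(K+\log N)$ measurements. Since the obstruction lies in the first seed, a substantially better uniform guarantee must either change the seed rule or tolerate wrong indices, as OMP does when run for extra iterations [19].

Several questions remain open. We do not know whether the powers of $\lambda$ in Theorems 1 and 3 are needed at zero margin. In Theorem 2, a factor $\log\log K$ separates the bounds for non-negative matrices, and the gap is wider for signed matrices. It would also be useful to find the corresponding costs when the amplitudes are restricted to smooth radar pulses.
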